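# A Short Proof of the Semismoothness of Symmetric Matrix Valued Functions

Claude

*Autonomous unpublished manuscript*

Let $f:\mathbb R\to\mathbb R$ be locally Lipschitz continuous, directionally differentiable near the eigenvalues of a symmetric matrix $\bar X$, and (strongly) semismooth at these eigenvalues. It is known that the associated matrix function is then (strongly) semismooth at $\bar X$. We give a short, self-contained proof. An exact identity moves the question from $\bar X$ to the zero matrix, where it becomes a scalar one. No derivatives of eigenvalues and no perturbation estimates for eigenvectors are needed.

*Keywords:* Matrix function, spectral projections, directional derivatives, semismooth mappings.

*2020 Mathematics Subject Classification:* 15A16, 49J52, 90C30.

## 1. Introduction

Let $\mathbb S^{p\times p}$ be the space of real symmetric $p\times p$ matrices with the Frobenius norm $\|\cdot\|$. If $X\in\mathbb S^{p\times p}$ has eigenvalues $\lambda_1,\dots,\lambda_p$ and orthonormal eigenvectors $e_1,\dots,e_p$, and $g$ is a real function defined at these eigenvalues, we write

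$$g[X]:=\sum_{k=1}^p g(\lambda_k)\,e_ke_k^\top. \tag{1}$$

Equivalently, $g[X]e=g(\lambda)e$ whenever $Xe=\lambda e$. Hence $g[X]$ is linear in $g$, and

$$g\big[h[X]\big]=(g\circ h)[X],\qquad \|g[X]\|\le\sqrt p\,\max_k|g(\lambda_k)|. \tag{2}$$

Our subject is the mapping $F(X):=f[X]$ generated by a possibly nondifferentiable function $f:\mathbb R\to\mathbb R$.

Sun and Sun [12] proved that $F$ is strongly semismooth for $f(x)=|x|$ and $f(x)=\max\{0,x\}$. That (strong) semismoothness passes from a general $f$ to $F$ was shown by Chen, Qi and Tseng [2] and by Shapiro [10, Theorem 4.4]. For extensions to Jordan algebras and to spectral operators, which are not treated here, see [13] and [3, 4]. The analysis in [2, 3, 4] uses perturbation results for eigenvalue or singular value decompositions. The proof in [10] uses strong semismoothness of the ordered eigenvalues, limits of eigenvectors along rays, and an explicit formula for the directional derivative of $F$ at the perturbed matrix.

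We prove [10, Theorem 4.4], under the same assumptions, without these tools. At the zero matrix, semismoothness concerns only the derivative at $Y$ in the direction $Y$. This is a scalar computation, because $Y+tY$ has the same eigenvectors as $Y$. The general case is reduced to this one by identity (8) below, which also yields directional differentiability.

Several ingredients are borrowed. The smooth term of (8) is split off in the same way in [10] and [3, 4]. Reduction to the zero matrix by a smooth mapping is applied to the *eigenvalues* in [10, Section 3], using a construction from [11] and [1]. Our last step is the usual argument for compositions of semismooth mappings (cf. [8, 5]). What appears to be new is the exact reduction of the matrix function itself, which makes a separate study of eigenvalues and eigenvectors unnecessary.

For a mapping $G$ between finite dimensional spaces we write $G'(x,h):=\lim_{t\downarrow0}t^{-1}\big(G(x+th)-G(x)\big)$, and call $G$ *directionally differentiable* at $x$ if this limit exists for all $h$. The differential of a smooth mapping is written $DG(x)h$. Semismoothness goes back to Mifflin [8] and Qi and Sun [9]. We take it in the form used in [10].

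**Definition 1.1.** Let $G$ be Lipschitz continuous and directionally differentiable near $x$. We call $G$ *semismooth* at $x$ if the residual

$$G(x+h)-G(x)-G'(x+h,h)$$

is $o(\|h\|)$ as $h\to0$, and *strongly semismooth* at $x$ if it is $O(\|h\|^2)$. □

From now on $\bar X\in\mathbb S^{p\times p}$ is an arbitrary fixed matrix with distinct eigenvalues $\mu_1,\dots,\mu_q$. We choose $\delta>0$ such that $2\delta<|\mu_j-\mu_k|$ for $j\ne k$, and put

$$J_j:=(\mu_j-\delta,\mu_j+\delta),\qquad \mathcal N:=\{X\in\mathbb S^{p\times p}:\|X-\bar X\|<\delta\}.$$

The function $\chi_j$ equals $1$ on $J_j$ and $0$ elsewhere. The set of symmetric matrices with all eigenvalues in $(-\delta,\delta)$ is denoted by $\mathcal V$. It is an open ball in the operator norm.

## 2. Spectral projections

This section contains the classical facts that we need (cf. Kato [6]). If $Xe=\lambda e$ and $\|e\|=1$, then

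$$\min_j|\lambda-\mu_j|\le\|(\bar X-\lambda I_p)e\|=\|(\bar X-X)e\|\le\|X-\bar X\|. \tag{3}$$

So each eigenvalue of a matrix $X\in\mathcal N$ lies in exactly one interval $J_j$, within $\|X-\bar X\|$ of its center. Put $m_j(x):=(x-\mu_j)\chi_j(x)$ and

$$P_j(X):=\chi_j[X],\qquad M_j(X):=m_j[X]=(X-\mu_jI_p)P_j(X). \tag{4}$$

**Lemma 2.1.** *The mappings $P_j$ and $M_j$ are infinitely differentiable on $\mathcal N$. For $X\in\mathcal N$, the eigenvalues of $M_j(X)$ are at most $\|X-\bar X\|$ in absolute value. In particular, $M_j(X)\in\mathcal V$ and $M_j(\bar X)=0$.*

**Proof.** The bound follows from (3). The circle $|z-\mu_j|=\delta$ encloses $J_j$, and the other intervals lie outside it. Cauchy's formula, applied to each eigenvalue of $X\in\mathcal N$, gives

$$P_j(X)=\frac1{2\pi i}\oint_{|z-\mu_j|=\delta}(zI_p-X)^{-1}\,dz. \tag{5}$$

The integrand is rational in $(z,X)$ and has no poles for $z$ on the circle and $X\in\mathcal N$. Thus $P_j$ is infinitely differentiable, and by (4) so is $M_j$. □

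**Remark 2.2.** The differentials of these mappings are easy to find, although the proof of semismoothness does not use their values. With $\bar P_j:=P_j(\bar X)$,

$$DP_j(\bar X)H=\sum_{k\ne j}\frac{\bar P_jH\bar P_k+\bar P_kH\bar P_j}{\mu_j-\mu_k},\qquad DM_j(\bar X)H=\bar P_jH\bar P_j. \tag{6}$$

Indeed, by (5) the first is the residue at $\mu_j$ of $R(z)HR(z)$, where $R(z):=(zI_p-\bar X)^{-1}=\sum_k(z-\mu_k)^{-1}\bar P_k$. For the second, apply the product rule to $M_j(X)=P_j(X)(X-\mu_jI_p)P_j(X)$ and use $(\bar X-\mu_jI_p)\bar P_j=\bar P_j(\bar X-\mu_jI_p)=0$. □

## 3. Reduction to the zero matrix

We center $f$ at each $\mu_j$ by setting

$$\varphi_j(s):=f(\mu_j+s)-f(\mu_j),\qquad \Phi_j(Y):=\varphi_j[Y]. \tag{7}$$

**Lemma 3.1.** *For every function $f:\mathbb R\to\mathbb R$ and every $X\in\mathcal N$,*

$$F(X)=\sum_{j=1}^q\Big\{f(\mu_j)P_j(X)+\Phi_j\big(M_j(X)\big)\Big\}. \tag{8}$$

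**Proof.** On $J_1\cup\dots\cup J_q$ we have

$$f(x)=\sum_{j=1}^q\big\{f(\mu_j)\chi_j(x)+\varphi_j(m_j(x))\big\},$$

since the $j$-th summand equals $f(x)$ if $x\in J_j$, and equals $\varphi_j(0)=0$ otherwise. Evaluate both sides at $X$ and use the composition rule in (2). □

The only possibly nonsmooth mappings on the right of (8) are the $\Phi_j$, and their arguments vanish at $\bar X$. We next compute the residual of $\Phi_j$ at the zero matrix. When $f$ is directionally differentiable on $J_j$, denote its residual at $\mu_j$ by

$$\rho_j(s):=f(\mu_j+s)-f(\mu_j)-f'(\mu_j+s,s)=\varphi_j(s)-\varphi_j'(s,s),\qquad |s|<\delta. \tag{9}$$

**Lemma 3.2.** *Suppose that $f$ is directionally differentiable on $J_j$. Then for every $Y\in\mathcal V$ the derivative $\Phi_j'(Y,Y)$ exists, and*

$$\Phi_j(Y)-\Phi_j'(Y,Y)=\rho_j[Y]. \tag{10}$$

**Proof.** Write $Y=\sum_ks_ke_ke_k^\top$ with orthonormal $e_k$. Then

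$$\frac{\Phi_j(Y+tY)-\Phi_j(Y)}{t}=\sum_{k=1}^p\frac{\varphi_j(s_k+ts_k)-\varphi_j(s_k)}{t}\,e_ke_k^\top,$$

and it remains to let $t\downarrow0$. □

## 4. Semismoothness of matrix functions

Definition 1.1 asks for Lipschitz continuity, directional differentiability and a bound on the residual. We take them in this order. The first comes from a well known inequality (see Kittaneh [7]), whose standard proof for matrices we include.

**Proposition 4.1.** *Let $g$ be Lipschitz continuous with constant $L$ on a set containing the eigenvalues of $X,Y\in\mathbb S^{p\times p}$. Then $\|g[X]-g[Y]\|\le L\|X-Y\|$. In particular, $F$ is locally Lipschitz continuous if $f$ is.*

**Proof.** Take orthonormal bases $(u_k)$ and $(v_\ell)$ with $Xu_k=x_ku_k$ and $Yv_\ell=y_\ell v_\ell$. Then

$$\big|u_k^\top(g[X]-g[Y])v_\ell\big|=|g(x_k)-g(y_\ell)|\,|u_k^\top v_\ell|\le L\,|x_k-y_\ell|\,|u_k^\top v_\ell|=L\,\big|u_k^\top(X-Y)v_\ell\big|.$$

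Square and sum over $k$ and $\ell$. The last assertion follows because a locally Lipschitz $f$ is Lipschitz on bounded intervals. □

**Theorem 4.2.** *Suppose that $f$ is directionally differentiable at $\mu_1,\dots,\mu_q$, and let $\psi_j:=f'(\mu_j,\cdot)$. Then $F$ is directionally differentiable at $\bar X$, with*

$$F'(\bar X,H)=\sum_{j=1}^q\Big\{f(\mu_j)\,DP_j(\bar X)H+\psi_j\big[DM_j(\bar X)H\big]\Big\}. \tag{11}$$

**Proof.** The function $\psi_j$ is linear on each of the half-lines $s\ge0$ and $s\le 0$, so it is Lipschitz continuous and positively homogeneous. Also $\varphi_j(s)=\psi_j(s)+o(|s|)$. By Lemma 2.1, $M_j(\bar X+tH)=tK+o(t)$ with $K:=DM_j(\bar X)H$. Using the bound in (2), and then Proposition 4.1 for $\psi_j$, we get as $t\downarrow0$

$$\Phi_j\big(M_j(\bar X+tH)\big)=\psi_j\big[M_j(\bar X+tH)\big]+o(t)=t\,\psi_j[K]+o(t).$$

Now (11) follows from (8). □

Substituting (6) into (11) gives the formula of [10, Theorem 4.2], written in terms of projections:

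$$F'(\bar X,H)=\sum_{j\ne k}\frac{f(\mu_j)-f(\mu_k)}{\mu_j-\mu_k}\,\bar P_jH\bar P_k+\sum_{j=1}^q\psi_j\big[\bar P_jH\bar P_j\big].$$

For the main theorem we need only the existence of the derivative.

**Theorem 4.3.** *Suppose that $f$ is locally Lipschitz continuous and that, for $j=1,\dots,q$, it is directionally differentiable near $\mu_j$ and (strongly) semismooth at $\mu_j$. Then $F$ is (strongly) semismooth at $\bar X$.*

**Proof.** Take $\delta$ so small that $f$ is directionally differentiable on every $J_j$. Proposition 4.1 and Theorem 4.2 were proved for an arbitrary function and base point. They show that $F$ on $\mathcal N$, and each $\Phi_j$ on $\mathcal V$, is Lipschitz continuous and directionally differentiable. Let $L$ be a common Lipschitz constant of the $\Phi_j$ on $\mathcal V$. Passing to the limit in the difference quotients, we see that $\Phi_j'(Y,\cdot)$ has Lipschitz constant $L$ for every $Y\in\mathcal V$.

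Let $X:=\bar X+H$ with $\|H\|\le\delta/2$, and put $Y_j:=M_j(X)\in\mathcal V$. We have $M_j(X+tH)=Y_j+t\,DM_j(X)H+o(t)$, and since $\Phi_j$ is Lipschitz, the term $o(t)$ changes its value only by $o(t)$. Hence (8) gives

$$F'(X,H)=\sum_{j=1}^q\Big\{f(\mu_j)\,DP_j(X)H+\Phi_j'\big(Y_j,DM_j(X)H\big)\Big\}. \tag{12}$$

The second derivatives of $P_j$ and $M_j$ are bounded on the closed ball of radius $\delta/2$ about $\bar X$, and $M_j(\bar X)=0$. So Taylor's formula at $X$ yields

$$DP_j(X)H=P_j(X)-P_j(\bar X)+O(\|H\|^2),\qquad DM_j(X)H=Y_j+O(\|H\|^2).$$

Insert these into (12) and use the Lipschitz constant $L$ of $\Phi_j'(Y_j,\cdot)$:

$$F'(X,H)=\sum_{j=1}^q\Big\{f(\mu_j)\big(P_j(X)-P_j(\bar X)\big)+\Phi_j'(Y_j,Y_j)\Big\}+O(\|H\|^2).$$

By (8), $F(X)-F(\bar X)$ is the same sum with $\Phi_j(Y_j)$ in place of $\Phi_j'(Y_j,Y_j)$. Subtracting and applying Lemma 3.2, we obtain

$$F(X)-F(\bar X)-F'(X,H)=\sum_{j=1}^q\rho_j[Y_j]+O(\|H\|^2). \tag{13}$$

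Finally, by (2) and Lemma 2.1,

$$\|\rho_j[Y_j]\|\le\sqrt p\,\sup_{|s|\le\|H\|}|\rho_j(s)|.$$

The right side is $o(\|H\|)$ if $f$ is semismooth at $\mu_j$, and $O(\|H\|^2)$ if $f$ is strongly semismooth there. □

**Remark 4.4.** Formula (13) also covers the intermediate orders considered in [2]. If, in the setting of Theorem 4.3, $\rho_j(s)=O(|s|^{1+\alpha})$ for all $j$ and some $\alpha\in(0,1]$, then the residual of $F$ at $\bar X$ is $O(\|H\|^{1+\alpha})$. □

**Example 4.5.** Let $f(x):=|x|$, so that $F(X)=|X|$. If $\mu_k=0$ for some $k$, then (8) reads

$$|X|=\sum_{j\ne k}\operatorname{sign}(\mu_j)\,XP_j(X)+|XP_k(X)|,\qquad X\in\mathcal N.$$

The sum is smooth, and the last term is a positively homogeneous Lipschitz mapping composed with a smooth mapping that vanishes at $\bar X$. For this $f$, as for $f(x)=\max\{0,x\}$, every $\rho_j$ vanishes near zero, whatever $\bar X$ is. We recover the result of Sun and Sun [12] that the matrix absolute value and the projection onto the positive semidefinite cone are strongly semismooth everywhere. □
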